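# Memory without Recurrence in Closed-Loop Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Ger and Barak found that a linear RNN controlling a double integrator stays on a loss plateau until its recurrent weights represent velocity. We determine how far the need for recurrence extends to tanh networks on finite episodes. Our setting is a linear environment with one input, one output, order $n\ge2$ and actuation delay $d$. We assume a nondegeneracy condition that holds for every integrator chain and for almost every such environment.

We prove that a tanh network with no recurrent weights, biases or clock can approximately follow any memoryless policy before step $n+d$, and then any sequence of functions of the hidden initial state. The targets must be odd, bounded and Lipschitz, and the guarantee holds with high probability. The threshold $n+d$ is optimal. On integrator chains the network has polynomial width and tolerates inverse-polynomial noise.

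This gives an exact variational formula for the best loss without recurrence. On the double integrator, for every episode length $T\ge4$, that loss is within a factor $2.2$ of the best controller with unlimited memory. The results concern what the architecture can do, not what gradient descent finds.

## 1 Introduction

An agent that sees only part of its environment needs information about the past, and an RNN can hold that information in its hidden state. Ger and Barak [1] studied how this happens during closed-loop training. On the double integrator, their networks first learn a proportional policy. The loss then stalls until the recurrent matrix $\boldsymbol W$ supports an estimate of velocity. They simulate tanh networks and analyze linear ones, and they leave the theory of nonlinear agents open.

For linear networks, the role of $\boldsymbol W$ is forced: with $\boldsymbol W=0$, the coupled system always has an eigenvalue of modulus at least one. It is natural to try to prove a corresponding loss barrier for tanh networks. Closed-loop interaction offers another place to keep information, however. Actions change later observations, so the agent might write its history into the environment.

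There are two obstacles. The network applies the same function at every step, so it does not know whether an observation contains a message. Also, a small message is added to unknown contributions from the hidden state, which mask it.

Here we overcome both obstacles at arbitrarily small cost. In a nondegenerate environment, $n$ observations determine the initial state and an action takes $d$ steps to reach the sensor. We show that from step $n+d$ onward, a memoryless network can act as though it knew the time and the initial state. One step earlier, no policy with bounded actions can arrange this. On the $k$-integrator of [1], the threshold is $2k$, and memoryless tanh networks reach loss $O(1/T)$ while memoryless linear networks stay above a positive constant.

## 2 Preliminaries

Throughout, $K$ denotes a constant that depends only on the environment and may change from line to line.

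**Environment.** We consider
$$
\boldsymbol x_{t+1}=\boldsymbol A\boldsymbol x_t+\boldsymbol Bu_t,\qquad y_t=\boldsymbol C\boldsymbol x_t,\qquad \boldsymbol x_0\sim\mathcal U([-2,2]^n),\tag{1}
$$
with $n\ge2$ and scalar $u_t,y_t$. The matrix $\boldsymbol A$ is invertible and $(\boldsymbol A,\boldsymbol C)$ is observable. The delay, or relative degree, is the least $d\ge1$ with $\boldsymbol C\boldsymbol A^{d-1}\boldsymbol B\ne0$. We assume it exists, so $d\le n$. For episodes of length $T$, set
$$
\tau=n+d,\qquad G=\max_{0\le t\le T}\|\boldsymbol A^t\|.
$$

In the $k$-integrator ($k\ge2$), $\boldsymbol A$ has ones on the diagonal and superdiagonal. The action enters the last coordinate, and the first coordinate is observed. Here $n=d=k$ and $G\le KT^{k-1}$.

**Nondegeneracy.** Let $p(\lambda)=\det(\lambda\boldsymbol I-\boldsymbol A)$ and $q(\lambda)=p(\lambda)\,\boldsymbol C(\lambda\boldsymbol I-\boldsymbol A)^{-1}\boldsymbol B$. For $n\le\ell<\tau$, define polynomials by
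$$
\lambda^{\ell+d-1}=r_\ell\,p+a_\ell,\qquad \deg a_\ell<n,\qquad b_\ell=r_\ell\,q .
$$
Write $a_{\ell j}$ and $b_{\ell j}$ for their coefficients of $\lambda^{j-1}$. Every trajectory satisfies
$$
y_{s+\ell+d}=\sum_{j=1}^{\ell}\big(a_{\ell j}\,y_{s+j}+b_{\ell j}\,u_{s+j}\big),\qquad s\ge0.\tag{2}
$$

We call the environment *nondegenerate* if, within each of the polynomials $q,b_n,\dots,b_{\tau-1}$, all coefficients up to the leading one are nonzero and have distinct absolute values. Every $k$-integrator is nondegenerate. For each $n$ and $d$, so is almost every pair $(p,q)$ (Appendix A).

**RNN model.** The network of [1] is
$$
\boldsymbol h_{t}=\tanh(\boldsymbol W\boldsymbol h_{t-1}+\boldsymbol m y_t),\qquad u_t=\boldsymbol z^\top\boldsymbol h_t,
$$
and we start it from $\boldsymbol h_0=0$. We call it *memoryless* when $\boldsymbol W=0$. In that case
$$
u_t=F(y_t),\qquad F(y)=\sum_{i=1}^Nz_i\tanh(m_iy).\tag{3}
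$$
For every $\boldsymbol W$, the actions are odd functions of $\boldsymbol x_0$, so we consider odd targets.

**Closed-loop loss.** A *causal policy* sets $u_0=0$ and chooses $u_t$ as a Borel function of $(t,y_1,\dots,y_t)$. Its loss is
$$
\mathcal L_T=\frac1T\sum_{t=1}^T\mathbb E\|\boldsymbol x_t\|^2 .
$$
We write $\mathcal L_T^*$ for the infimum over causal policies, $\mathcal L_T^0$ for the infimum over memoryless networks of any width, and $\mathcal L_T^{\rm lin}$ for the infimum over policies $u_t=\sigma y_t$. The last class is the Stage 1 model of [1].

## 3 Memoryless networks can recall the past from step $n+d$, and no earlier

**Theorem 1.** *Let the environment be nondegenerate. Let $T\ge\tau$, $\Lambda\ge1$ and $0<\varepsilon\le\frac12$, and put $\Gamma=\Lambda TG/\varepsilon$. Suppose $f:\mathbb R\to\mathbb R$ and $\pi_\tau,\dots,\pi_T:[-2,2]^n\to\mathbb R$ are odd, $\Lambda$-Lipschitz and bounded by $\Lambda$.*

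*There is a memoryless network with at most $\Gamma^K$ neurons such that $|u_t|\le\Lambda+1$ for all initial states and all $t\le T$, and*
$$
|u_t-f(y_t)|\le\varepsilon\quad(1\le t<\tau),\qquad |u_t-\pi_t(\boldsymbol x_0)|\le\varepsilon\quad(\tau\le t\le T)\tag{4}
$$
*on a set of initial states of probability at least $1-\varepsilon$. Both conclusions persist if arbitrary disturbances of size at most $\Gamma^{-K}$ are added to every state update and observation.*

The functions $\pi_t$ need not be related to one another or to the task. They can implement optimal control with full state information, or replay the first observation at the end of the episode. On a fixed integrator chain, the width is polynomial in $T$, $\Lambda$ and $1/\varepsilon$.

Nothing similar is possible in the open-loop setup of [1]. Suppose the inputs are independent with mean zero and variance one, and the teacher outputs $\sum_{j=0}^{t-1}c_jy_{t-j}$. Then every memoryless student has squared error at least $\sum_{j=1}^{t-1}c_j^2$ at time $t$. Closing the loop therefore changes what the architecture can represent.

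The next result shows that the threshold cannot be lowered, and that some polynomial loss of noise tolerance is necessary.

**Theorem 2.**

*(a) In a nondegenerate environment, let a causal policy satisfy $|u_t|\le U$ for $t<\tau$, where $U\ge1$. Then for every Borel function $F$ and every $\varepsilon>0$,*
$$
\Pr\big(|F(y_{\tau-1})-y_1|\le\varepsilon\big)\le KU^{n-1}\varepsilon .
$$

*(b) On the $k$-integrator, take $f=0$, $\pi_\tau(\boldsymbol x_0)=y_1$ and $0<\varepsilon\le\frac12$. If the sensor rounds to multiples of $\sigma\in(0,1]$, every memoryless policy satisfies Eq. 4 with probability at most $K(\varepsilon+\varepsilon^2/\sigma)$.*

Since $y_1=\boldsymbol C\boldsymbol A\boldsymbol x_0$ is an admissible target, part (a) shows that Theorem 1 fails with $\tau-1$ in place of $\tau$. It fails even if the earlier actions use memory and a clock. Part (b) says that memoryless recall to small error $\varepsilon$ needs sensor resolution $O(\varepsilon^2)$. An agent with internal memory needs only resolution $\varepsilon$.

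Some nondegeneracy assumption is necessary. In the environment $y_{t+2}=y_t+u_t$, a memoryless policy never lets even and odd time steps interact, so it cannot recall $y_1$ at any even time.

## 4 Three stages of the construction: thinning, writing, and reading

We describe the mechanism here and give the proof in Appendix B.

**Stage 1 - Thinning the observation.** On the double integrator, Eq. 2 reads
$$
y_4=2\big(F(y_1)-y_1\big)+\big(F(y_2)+3y_2\big).
$$
Removing the dependence on $y_1$ requires slope $1$, and removing the dependence on $y_2$ requires slope $-3$. One function cannot have both slopes, but it can behave differently at different scales.

For an illustration, let $y\in[-\frac1{12},\frac16]$ and expand $4y=\sum_{i\ge1}(2\beta_i-\alpha_i)4^{-i}$ with $\alpha_i,\beta_i\in\{0,1\}$. Setting $F(y)=y+\sum_i\alpha_i4^{-i}$ gives
$$
y_4=2\sum_i\big(\alpha_i(y_1)+\beta_i(y_2)\big)4^{-i}.
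$$
Only three of the four digits occur, so $y_4$ lies in a set of measure zero. In general, we use an arbitrarily small perturbation of the actions to confine the masking term to a set of very small measure.

**Stage 2 - Writing a message.** Each action receives a small offset identifying a label. An early label records a rounded observation. A late label records the time and the first $n$ rounded observations. By Eq. 2, a sequence of labels translates the thin set by a known amount. We draw the offsets at random once and then fix them.

**Stage 3 - Reading without a clock.** The network checks which translates contain its current input. If none does, it treats the input as early. Otherwise it selects the most advanced message, which tells it the time and the approximate initial state. We show that this rule is correct throughout the episode with high probability.

## 5 Exact value of the loss without recurrence

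Let $J_s(\boldsymbol x)$ be the minimum of $\sum_{i=0}^s\|\boldsymbol x_i\|^2$ over all action sequences started from the known state $\boldsymbol x$. Let $\boldsymbol x_t^f$ be the trajectory under $u_0=0$ and $u_t=f(y_t)$.

**Theorem 3.** *In a nondegenerate environment, for $T\ge\tau$,*
$$
T\,\mathcal L_T^0=\inf_f\ \mathbb E\Big[\sum_{t=1}^{\tau-1}\|\boldsymbol x_t^f\|^2+J_{T-\tau}(\boldsymbol x_\tau^f)\Big],\tag{5}
$$
*where $f$ ranges over odd bounded Lipschitz functions.*

Thus removing recurrence constrains only the first $\tau-1$ actions, however long the episode is.

**Corollary 4.** *On the $k$-integrator with $T\ge2k$, memoryless networks of width at most $T^K$ achieve loss at most $K/T$, whereas $\mathcal L_T^{\rm lin}\ge1/K$. On the double integrator, for every $T\ge4$,*
$$
\mathcal L_T^{\rm lin}>\frac12,\qquad \mathcal L_T^*\ge\frac{18.9}{T},\qquad \mathcal L_T^*+\frac1T\ \le\ \mathcal L_T^0\ \le\ \frac{41}{T}\ <\ 2.2\,\mathcal L_T^* .\tag{6}
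$$

Unlimited memory does help on the double integrator, but only by $\Theta(1/T)$. The networks in Corollary 4 have $\boldsymbol W=0$, so their closed-loop linearization at the origin has spectral radius at least one. They reach the optimal order of loss without meeting the spectral condition that ends the plateau in the linear theory.

## 6 Discussion

The need for recurrent weights in the linear theory of [1] does not extend to a comparable loss barrier for tanh networks. This is consistent with the calculations and simulations in that paper. It means that a nonlinear theory of the plateau must use something beyond partial observability, such as the bias of gradient descent, limits on network size, or noise. The later theory of overlap dynamics in low-rank RNNs [2] studies training itself and is complementary to our results.

Signaling through actions goes back to Witsenhausen [3]. Bismut [4] and Sandell and Athans [5] showed that information can be placed in the low-order digits of an action at negligible cost. In those constructions, the receiver sees the action and the decision rule may depend on time. Our network sees a mixture of actions and unknown state variables, and it uses one rule throughout. External memory for reactive agents has also been studied in reinforcement learning [6, 7].

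In control theory, Aeyels and Willems [8] and Artstein and Weiss [9] use memoryless linear feedback to place poles or steer the state to zero. Their gains depend on a clock. Nonlinear and linear static feedback are compared in [10], and a recent performance separation for neural controllers appears in [11]. Theorem 1 needs no clock, realizes arbitrary prescribed behavior within its target class, and does so from the earliest possible step.

The thinning lemma adapts an idea of Haight [12] and Ruzsa [13], who built sets with many differences and few sums. Ruzsa assigns each tuple a separate prime modulus at which its sum vanishes. We use real scales and share them among tuples by random coloring, as in color-coding [14]. This keeps the precision polynomial. The base-four illustration uses the Cantor sets in Kahane's construction of a Besicovitch set [15].

Several limitations remain. We do not show that training finds these networks, and our guarantees cover finite episodes rather than asymptotic stability. The exponent $K$ is large, and $G$ grows exponentially if the environment has an eigenvalue outside the unit disk. We bound the number of neurons but not the readout weights. The proof also relies on the additive form of Eq. 2, so it does not cover nonlinear environments.

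## Appendix overview

- **Section A** establishes the facts about the environment.
- **Section B** proves Theorem 1.
- **Section C** proves Theorem 2.
- **Section D** proves Theorem 3 and Corollary 4.

## A Environment identities

**Input-output relation.** Write $p=\sum_ip_i\lambda^i$ and $q=\sum_iq_i\lambda^i$. The polynomial $q$ has degree $n-d$ and leading coefficient $\boldsymbol C\boldsymbol A^{d-1}\boldsymbol B$. The Cayley–Hamilton theorem gives
$$
\sum_{i=0}^np_i\,y_{s+i}=\sum_{i=0}^{n-d}q_i\,u_{s+i}.\tag{7}
$$
Substituting the time shift for $\lambda$ in $\lambda^{\ell+d-1}=r_\ell p+a_\ell$ and applying the result to $y_{s+1}$ gives Eq. 2.

**Nondegeneracy.** On the $k$-integrator, $q=1$ and
$$
b_\ell(\lambda)=\sum_{i=0}^{\ell-1}\binom{i+k-1}{k-1}\lambda^{\ell-1-i}.
$$
These coefficients are positive and distinct.

For general $n$ and $d$, degeneracy means that one of finitely many polynomials in the coefficients of $(p,q)$ vanishes. None of them vanishes identically. To see this, take $p=(\lambda-\theta)^n$ and $q=(\lambda+\theta)^{n-d}$. In $q$ and in each $b_\ell$, the coefficient $i$ places below the leading one is a positive multiple of $\theta^i$. This pair is therefore nondegenerate for large $\theta$.

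**Density of the first observations.** Under any causal policy,
$$
y_j=\boldsymbol C\boldsymbol A^j\boldsymbol x_0+\text{a function of }(y_1,\dots,y_{j-1}).
$$
The map $\boldsymbol x_0\mapsto(\boldsymbol C\boldsymbol A^j\boldsymbol x_0)_{j=1}^n$ is invertible, and the triangular correction preserves Lebesgue measure. Hence
$$
(y_1,\dots,y_n)\text{ has density at most }K,\text{ uniformly over causal policies.}\tag{8}
$$
Invertibility also gives a fixed linear map $X$ with $\boldsymbol x_0=X(y_1,\dots,y_n,u_1,\dots,u_n)$.

## B Proof of Theorem 1

Let $[y]_\delta$ be the multiple of $\delta$ nearest to $y$, with ties rounded toward zero. This is an odd function of $y$.

### B.1 Thinning

**Lemma 5.** *Let $I\ge2$, $R\ge1$ and $\Delta,\mu\in(0,1)$. There are odd Borel functions $\varphi_1,\dots,\varphi_I:\mathbb R\to[-\Delta,\Delta]$ and a radius $\rho\ge\Delta\,(\mu/(IR))^K$ with the following property. Let $\mathcal S$ be the set of all sums*
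$$
\sum_{j=1}^\ell\big(a_{\ell j}y_j+b_{\ell j}\varphi_{i_j}(y_j)\big)
$$
*with $n\le\ell<\tau$, distinct indices $i_1,\dots,i_\ell$, and $y_j\in[-R,R]$. Then the $\rho$-neighborhood of $\mathcal S$ has measure at most $\mu$.*

*Proof.* Call each pair $(\ell,j)$ with $n\le\ell<\tau$ and $1\le j\le\ell$ a color. For each index $i$ and each scale $s=1,\dots,L$, choose a color uniformly and independently. A tuple $(i_1,\dots,i_\ell)$ is *matched* at scale $s$ if each $i_j$ has color $(\ell,j)$ there.

For distinct indices, a match has probability at least $\theta=\tau^{-2\tau}$. By the Chernoff bound, a tuple has fewer than $\theta L/2$ matches with probability at most $e^{-\theta L/8}$. If $L>(8/\theta)\log(\tau I^\tau)$, we can therefore fix a coloring in which every tuple has at least $\theta L/2$ matches.

Let $b_->0$ and $b_+$ be the least and greatest values of $|b_{\ell j}|$. Put $\kappa=1+\tau b_+/b_-$ and
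$$
M=\big\lceil(2\kappa+2)16^{1/\theta}\big\rceil,\qquad \delta_s=b_-\Delta M^{-s}.
$$
Starting from $\varphi_i^{0}=0$, define
$$
\varphi_i^{s}(y)=\frac{[\,ay+b\varphi_i^{s-1}(y)\,]_{\delta_s}-ay}{b},
$$
where $(a,b)=(a_{\ell j},b_{\ell j})$ and $(\ell,j)$ is the color of $i$ at scale $s$. Let $\varphi_i=\varphi_i^L$.

These functions are odd, and step $s$ changes them by at most $\delta_s/(2b_-)$. Thus $|\varphi_i|\le\Delta$ and $|\varphi_i-\varphi_i^s|\le\delta_{s+1}/b_-$.

Take $\rho=\delta_{L+1}$. At a matched scale $s$, replacing each $\varphi_{i_j}$ by $\varphi_{i_j}^s$ puts the sum exactly in $\delta_s\mathbb Z$. So every point within $\rho$ of $\mathcal S$ lies within $\kappa\delta_s/M$ of $\delta_s\mathbb Z$ for at least $\theta L/2$ scales.

All these points lie in $[-R',R']$, for some multiple $R'\le KR$ of $\delta_1$. For a uniform point $y$ of that interval, the base-$M$ digits of the fractional part of $y/\delta_1$ are independent and uniform. Proximity to $\delta_s\mathbb Z$ restricts the $s$-th digit to at most $2\kappa+2$ values. A union bound over sets of scales bounds the measure by
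$$
2R'\,2^L\Big(\frac{2\kappa+2}{M}\Big)^{\theta L/2}\le2R'\,2^{-L}.
$$
Some $L\le K\log(IR/\mu)$ makes this at most $\mu$ and meets the coloring requirement. The bound on $\rho$ follows. ∎

### B.2 Labels and the reference run

Choose $R\le K\Lambda TG$ so that actions bounded by $\Lambda+1$ and disturbances bounded by $1$ keep all observations in $[-R+1,R-1]$ up to time $T$. We use small parameters $\eta,\Delta,\mu,\delta,\gamma$, chosen in that order in Section B.5. They satisfy $\eta\le\frac14$ and $\gamma\le\delta\le\Delta\le\eta/\Lambda$. Write $\bar y=[y]_\delta$.

There are two kinds of labels.

- An *early label* is a nonzero multiple $c$ of $\Delta$ in $[-R,R]$. Its nominal action is $f(c)$.
- A *late label* is a pair $(\alpha,t)$, where $\alpha=(c_1,\dots,c_n)$ is a tuple of early labels and $\tau\le t\le T$. Its nominal action is $\pi_t(\hat{\boldsymbol x}(\alpha))$. Here $\hat{\boldsymbol x}(\alpha)$ is the projection of $X(c_1,\dots,c_n,f(c_1),\dots,f(c_n))$ onto the cube $[-2,2]^n$.

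With $-(\alpha,t)=(-\alpha,t)$, the labels form classes $\{w,-w\}$ with opposite nominal actions. There are $I\le T(2R/\Delta)^n$ classes. Give each class its own function $\varphi_w=\varphi_{-w}$ from Lemma 5, and let $E$ be the $\rho$-neighborhood of $\mathcal S$.

Independently for each class, and independently of $\boldsymbol x_0$, draw an offset $\xi_w=-\xi_{-w}$ uniformly from $[-\eta,\eta]$. Let $v_w$ be the nominal action plus $\xi_w$.

The *reference run* has no disturbances and may use memory. It takes
$$
w_t=\begin{cases}[\bar y_t]_\Delta,&t<\tau,\\ \big((w_1,\dots,w_n),\,t\big),&t\ge\tau,\end{cases}
\qquad u_t=v_{w_t}+\varphi_{w_t}(\bar y_t).\tag{9}
$$
A *clash* occurs at a time $t<\tau$ if $w_t=0$ or $w_t=\pm w_s$ for some $s<t$. From a clash onward, the run uses zero actions.

Without a clash, $|u_t-f(y_t)|\le3\eta$ for $t<\tau$. Consequently $\|\hat{\boldsymbol x}(w_1,\dots,w_n)-\boldsymbol x_0\|\le K\eta$, and all errors in Eq. 4 are at most $K\Lambda\eta$.

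### B.3 The memoryless policy

A *word* is a sequence $\boldsymbol w$ of labels from distinct classes, of one of two types.

- An *early word* $(c_1,\dots,c_\ell)$ consists of early labels and has length $n\le\ell<\tau$. Its rank is $\ell$, and its successor is the label $((c_1,\dots,c_n),\ell+d)$.
- A *late word* has length $n$ and ends in a late label $(\alpha,s)$. Its rank is $\tau$, and its successor is $(\alpha,s+d)$.

We discard words whose successor time exceeds $T$. The list of words does not depend on the offsets and has at most $\tau(2I)^\tau$ members.

Every late word is *valid*. An early word is valid if
$$
\Big|\sum_{i=0}^np_ic_{s+i}-\sum_{i=0}^{n-d}q_iv_{c_{s+i}}\Big|\le\Delta\Big(\sum_i|p_i|+\sum_i|q_i|\Big),\qquad 1\le s\le\ell-n.\tag{10}
$$

For a word $\boldsymbol w=(\omega_1,\dots,\omega_\ell)$, put $V(\boldsymbol w)=\sum_jb_{\ell j}v_{\omega_j}$. Its *code set* is the $\rho/2$-neighborhood of $\mathcal S+V(\boldsymbol w)$.

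Given an input $y$, consider the valid words whose code sets contain $\bar y$.

1. If there are none, select $w=[\bar y]_\Delta$, provided this is a label.
2. If there are some, and those of highest rank all have the same successor, select that successor as $w$.

Set $\psi(y)=v_w+\varphi_w(\bar y)$, or $\psi(y)=0$ if no label was selected. Every part of this definition respects a change of sign. Thus $\psi$ is odd, depends only on $\bar y$, and is bounded by $\Lambda+\frac12$.

In a reference run without a clash, define the *true word* at time $t\ge\tau$ by
$$
\boldsymbol w^{(t)}=\begin{cases}(w_1,\dots,w_{t-d}),&t<\tau+d,\\ (w_{t-\tau+1},\dots,w_{t-d}),&t\ge\tau+d.\end{cases}
$$
It is valid by Eq. 7, and its successor is $w_t$. If it occupies times $s+1,\dots,s+\ell$, then Eq. 2 gives
$$
y_t=e_t+V(\boldsymbol w^{(t)}),\qquad e_t=\sum_{j=1}^\ell\big(a_{\ell j}y_{s+j}+b_{\ell j}\varphi_{w_{s+j}}(\bar y_{s+j})\big).\tag{11}
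$$
The number $e_t$ is within $K\delta$ of $\mathcal S$. For $\delta\le\rho/K$ with $K$ large enough, two things follow. The code set of the true word contains $\bar y_t$. Also, if the code set of any word $\boldsymbol w'$ contains $\bar y_t$, then
$$
y_t-V(\boldsymbol w')\in E.\tag{12}
$$

### B.4 Probability of a reading error

Probabilities in this section are over both $\boldsymbol x_0$ and the offsets, and refer to the reference run.

Let $\mathcal F_s$ be generated by $\boldsymbol x_0$ and the offsets used at times up to $s$. For $s\le0$, it is generated by $\boldsymbol x_0$ alone. Because of the delay, $\mathcal F_s$ determines all observations, labels and clashes up to time $s+d$. Each label is selected before its offset is examined. Conditional on $\mathcal F_s$, the unused offsets are therefore still independent and uniform.

We repeatedly use the following estimate.

> (∗) If an affine function of independent uniform offsets has a coefficient of magnitude at least $1/K$, it lies in a fixed set of measure $m$ with probability at most $Km/\eta$.

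The coefficients that occur below are coefficients of $q$ or $b_\ell$, or sums or differences of two of them, up to sign. Each nonzero one has magnitude at least $1/K$.

**Clashes and grid boundaries.** For $t\le n$, we use the density bound in Eq. 8. For $t>n$, suppose there has been no earlier clash and condition on $\mathcal F_{t-d-1}$. This fixes $y_1,\dots,y_{t-1}$, and $y_t$ is a fixed number plus $q_{n-d}\,\xi_{w_{t-d}}$. Its conditional density is at most $K/\eta$.

A clash at time $t$ requires $y_t$ to be within $2\Delta$ of $0$ or of some earlier $\pm y_s$. Hence a clash has probability at most $KR^n\Delta/\eta$. The same density bounds show that, with probability at most $KTR^n\gamma/(\eta\delta)$, there is no clash but some $y_t$ lies within $\gamma$ of a jump of $[\cdot]_\delta$.

**Times $t<\tau$.** Fix a word $\boldsymbol w'$ and condition on $\mathcal F_{t-d}$. This determines $y_t$ and reveals at most $n-1$ offsets. The word involves at least $n$ classes, so $V(\boldsymbol w')$ contains an unused offset. By (∗), Eq. 12 has probability at most $K\mu/\eta$.

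**Times $t\ge\tau$.** Condition on $\mathcal F_{t-2d}$, and assume no clash up to time $t-d$. This determines $e_t$ and the true word $\boldsymbol w=\boldsymbol w^{(t)}$. The offsets of its last $d$ labels are unused.

A reading error requires a valid word $\boldsymbol w'$ with a different successor and rank at least that of $\boldsymbol w$, such that
$$
e_t+V(\boldsymbol w)-V(\boldsymbol w')\in E.\tag{13}
$$
In each of the following cases, the left side contains an unused offset with nonzero coefficient.

1. *Both words are late.* Their last labels differ. The offset of the last label of $\boldsymbol w$ has coefficient $b_{nn}$, $2b_{nn}$, or $b_{nn}\pm b_{nj}$ with $j<n$. All of these are nonzero by nondegeneracy.
2. *The true word is early, and $\boldsymbol w'$ involves a class absent from it.* That class is unused, since $\boldsymbol w$ lists all labels up to time $t-d$. This case includes every $\boldsymbol w'$ of higher rank.
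3. *Both words are early and involve the same classes, but they differ in one of the last $d$ positions.* If that position is $j$, the offset of the true label there has coefficient $2b_{\ell j}$, or $b_{\ell j}\pm b_{\ell j'}$ with $j'\ne j$.

For each fixed $\boldsymbol w'$, these cases contribute probability at most $K\mu/\eta$ by (∗).

**Rearranged words.** In the remaining case, $\boldsymbol w$ is early of length $\ell$, and $\boldsymbol w'$ is obtained by a nontrivial signed permutation of its first $\ell-d\le n-1$ entries. There are at most $2^nn!$ such permutations. Fix one.

We now drop the conditioning on $\mathcal F_{t-2d}$. Eq. 8 holds for every value of the offsets. The joint law of $(y_1,\dots,y_n)$ and the offsets is therefore at most $K$ times the product of Lebesgue measure on $[-R,R]^n$ and the law of the offsets. At the cost of a factor $KR^n$, we may fix $y_1,\dots,y_n$, with no clash among them, and treat all offsets as independent and uniform.

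If $\ell=n$, then $e_t$ and both words are fixed. By nondegeneracy of $b_n$, the difference $V(\boldsymbol w)-V(\boldsymbol w')$ has a nonzero offset coefficient. So Eq. 13 contributes at most $KR^n\mu/\eta$.

If $\ell>n$, we show that $\boldsymbol w'$ is unlikely to be valid. The windows $\{s,\dots,s+n-d\}$ with $1\le s\le\ell-n$ cover positions $1,\dots,\ell-d$. Choose a window in which the two words differ. If both words are valid, subtracting their inequalities in Eq. 10 gives
$$
\Big|\sum_{i=0}^np_i(c_{s+i}-c'_{s+i})-\sum_{i=0}^{n-d}q_i\big(v_{c_{s+i}}-v_{c'_{s+i}}\big)\Big|\le K\Delta .
$$
Only positions up to $\ell-d$ contribute, and their labels are fixed by $y_1,\dots,y_{n-1}$. Take $i\le n-d$ with $c_{s+i}\ne c'_{s+i}$. Up to sign, $\xi_{c_{s+i}}$ has coefficient $q_i$, $2q_i$, or $q_i\pm q_{i'}$ with $i'\ne i$. This is nonzero, so (∗) bounds the contribution by $KR^n\Delta/\eta$.

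### B.5 Choice of parameters and the tanh network

Summing over times and words, the probability of a clash, a reading error, or an observation within $\gamma$ of a grid jump is at most
$$
\frac{KR^n}{\eta}\Big(\Delta+T(2I)^\tau\mu+\frac{T\gamma}{\delta}\Big).\tag{14}
$$
We choose the parameters as follows.

1. Take $\eta=\varepsilon/(K\Lambda)$, so that the reference errors are at most $\varepsilon/2$.
2. Take $\Delta\le\eta/\Lambda$ so that the first term of Eq. 14 is at most $\varepsilon/3$. This determines $I$.
3. Take $\mu$ so that the second term is at most $\varepsilon/3$. Lemma 5 then supplies $\rho$.
4. Take $\delta=\min(\Delta,\rho/K)$, and take $\gamma\le\delta$ so that the third term is at most $\varepsilon/3$.

Each parameter can be chosen to be at least $\Gamma^{-K}$. By Fubini's theorem, we can fix the offsets so that none of these failures occurs on a set $\Omega$ of initial states of probability at least $1-\varepsilon$. On $\Omega$, the reference run satisfies $u_t=\psi(y_t)$ for $1\le t\le T$.

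Let $\tilde\psi(y)$ be the average of $\psi$ over $[y-\gamma/2,y+\gamma/2]$. It is odd, bounded by $\Lambda+\frac12$, and $(2\Lambda+1)/\gamma$-Lipschitz. On $\Omega$, it equals the reference action $u_t$ everywhere within $\gamma/2$ of the reference observation $y_t$.

Set $\zeta=\gamma/(KTG)$ with $K$ large. Jackson's theorem [16] states that an $H$-Lipschitz function on $[-R,R]$ is within $6HR/D$ of a polynomial of degree at most $D$. Taking odd parts, we obtain an odd polynomial of degree at most $2N-1$ within $\zeta/2$ of $\tilde\psi$, with $N\le\Gamma^K$.

To realize this polynomial, expand
$$
\frac{\tanh(my)}{m}=\sum_{j\ge0}g_j\,(m^2)^j\,y^{2j+1}.
$$
All $g_j$ are nonzero. The $j$-th divided difference in $m^2$, at distinct positive nodes $m_1^2,\dots,m_{j+1}^2$, is a linear combination of the functions $\tanh(m_iy)$. As the nodes tend to zero, it converges to $g_jy^{2j+1}$ uniformly on $[-R,R]$. Hence a network $F$ of the form in Eq. 3, with $N$ neurons, is within $\zeta$ of $\tilde\psi$ on $[-R,R]$.

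Run $F$ with disturbances of size at most $\zeta$. By induction and the choice of $R$, its observations stay in $[-R,R]$ and its actions are bounded by $\Lambda+1$, for every initial state.

Now let $\boldsymbol x_0\in\Omega$. If all earlier actions are within $\zeta$ of the reference actions, the current observation is within $KTG\zeta\le\gamma/2$ of the reference observation. The current action is then also within $\zeta$. By induction this holds up to time $T$. The added error in Eq. 4 is at most $\zeta+\Lambda\gamma/2\le\varepsilon/2$, which proves Theorem 1. ∎

## C Proof of Theorem 2

**Part (a).** Divide $\lambda^{\tau-2}=rp+a$ with $\deg a<n$, and let $a_*$ be the coefficient of $\lambda^{n-1}$ in $a$. Multiplying by $\lambda$ shows that $r_n=\lambda r+a_*$. Since $b_{n1}=a_*q(0)$ is nonzero, so is $a_*$.

The polynomial $rq$ is zero or has degree at most $n-2$. By Eq. 7, $y_{\tau-1}$ is thus a linear combination of $y_1,\dots,y_n$ and $u_1,\dots,u_{n-1}$. For a causal policy, this gives
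$$
y_{\tau-1}=a_*y_n+\text{a function of }(y_1,\dots,y_{n-1}).
$$
By Eq. 8, the vector $(y_1,\dots,y_{n-1},y_{\tau-1})$ has density at most $K$. It lies in $[-KU,KU]^n$. The part of that cube where $|y_1-F(y_{\tau-1})|\le\varepsilon$ has volume at most $2\varepsilon(2KU)^{n-1}$. ∎

**Part (b).** When Eq. 4 holds, the actions before time $\tau$ are bounded by $\varepsilon$. The rounded observation at time $\tau$ is then within $K(\varepsilon+\sigma)$ of $\boldsymbol C\boldsymbol A^\tau\boldsymbol x_0$, and it takes at most $K/\sigma$ values.

Each value determines $u_\tau$. It therefore confines $\boldsymbol C\boldsymbol A\boldsymbol x_0$ to an interval of length $2\varepsilon$, and $\boldsymbol C\boldsymbol A^\tau\boldsymbol x_0$ to an interval of length $K(\varepsilon+\sigma)$. These two linear forms are linearly independent, since their first two coefficients are $(1,1)$ and $(1,\tau)$. Each value thus contributes probability at most $K\varepsilon(\varepsilon+\sigma)$. Summing proves the claim. ∎

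## D Loss calculations

### D.1 Proof of Theorem 3

A memoryless network is itself an odd bounded Lipschitz function, and its cost from time $\tau$ onward is at least $J_{T-\tau}(\boldsymbol x_\tau)$. This proves the lower bound in Eq. 5.

For the upper bound, fix $f$. The minimization defining $J_{T-\tau}$ is a least-squares problem, so it has optimal actions that depend linearly on the starting state. Evaluate them at $\boldsymbol x_\tau^f$, which is an odd Lipschitz function of $\boldsymbol x_0$. Together with $\pi_T=0$, this gives admissible targets for some $\Lambda$.

Apply Theorem 1 and let $\varepsilon\to0$, with $T$ and $\Lambda$ fixed. Where Eq. 4 holds, the distance from the target trajectory tends to zero uniformly. The remaining initial states have probability at most $\varepsilon$, and their trajectories are uniformly bounded. The losses therefore converge to that of the target. ∎

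### D.2 Integrator chains

Take $f=0$. By controllability, there are $k$ actions, linear in $\boldsymbol x_0$, that bring the state from $\boldsymbol x_{2k}$ to zero at time $3k$. Use these as targets, followed by zeros and truncated at $T$. Then $\Lambda\le K$.

Apply Theorem 1 with $\varepsilon=T^{-3}G^{-2}$. The state error is at most $KTG\varepsilon$ where Eq. 4 holds, and the state is at most $KTG$ elsewhere. The loss is at most $K/T$ and the width at most $T^K$.

For $u_t=\sigma y_t$, we have $\boldsymbol x_t=\boldsymbol M^{t-1}\boldsymbol A\boldsymbol x_0$ with $\boldsymbol M=\boldsymbol A+\sigma\boldsymbol B\boldsymbol C$. This matrix has trace $k$, so its spectral radius is at least one. Each coordinate of $\boldsymbol x_0$ has variance $4/3$, and therefore
$$
\mathbb E\|\boldsymbol x_t\|^2=\tfrac43\|\boldsymbol M^{t-1}\boldsymbol A\|_F^2\ge\tfrac43\|\boldsymbol A^{-1}\|^{-2}.
$$
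For $k=2$, we have $\|\boldsymbol A^{-1}\|^2=(3+\sqrt5)/2$, and the bound exceeds $\frac12$.

### D.3 Double integrator

Here $\boldsymbol x_t=(y_t,\,y_{t+1}-y_t)$ and $y_{t+2}=2y_{t+1}-y_t+u_t$. Define $s_0=0$ and $s_{j+1}=2-1/(1+s_j)$. This sequence begins $0,1,\frac32,\frac85$ and increases to the golden ratio, which is less than $\frac{13}8$.

Put $\nu_t=1/(1+s_{T-t-1})$. Completing squares and telescoping gives
$$
\sum_{t=1}^T\|\boldsymbol x_t\|^2=\|\boldsymbol x_1\|^2+s_{T-1}y_2^2+\sum_{t=1}^{T-1}\frac{(y_{t+2}-\nu_ty_{t+1})^2}{\nu_t}.\tag{15}
$$
The same identity shows that $J_j(\boldsymbol x_t)=\|\boldsymbol x_t\|^2+s_jy_{t+1}^2$.

**Best causal policy.** The variable $y_2-\frac32y_1=(x_0^{(2)}-x_0^{(1)})/2$ has variance $\frac23$ and, by symmetry, mean zero given $y_1$. Define
$$
D_1=u_1-y_1+\tfrac32(2-\nu_1)y_1,\qquad D_t=y_{t+2}-\nu_ty_{t+1}\quad(t\ge2).
$$
For a causal policy, taking expectations in Eq. 15 gives
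$$
T\mathcal L_T=4+\tfrac{20}3s_{T-1}+\frac{2(2-\nu_1)^2}{3\nu_1}+\sum_{t=1}^{T-1}\frac{\mathbb ED_t^2}{\nu_t}.\tag{16}
$$
A causal policy can make every $D_t$ zero, because $y_{t+1}$ is known at each time $t\ge2$. The first three terms therefore equal $T\mathcal L_T^*$. For $T\ge4$, we have $s_{T-1}\ge\frac85$, $\nu_1\le\frac25$ and $\nu_2\le\frac12$. This gives $T\mathcal L_T^*\ge\frac{284}{15}>18.9$.

**Cost of having no memory.** For a memoryless policy, $D_2$ equals $(2-\nu_2)(u_1-y_1)$ plus a function of $y_2$. Hence
$$
D_1-\frac{D_2}{2-\nu_2}=\tfrac32(2-\nu_1)\,y_1+\text{a function of }y_2 .
$$
With probability $\frac12$ we have $|y_2|\le2$. Given such a value, $y_1$ is uniform on an interval of length $2$. Thus $\mathbb E\operatorname{Var}(y_1\mid y_2)\ge\frac16$, and the displayed variable has second moment at least $2.4^2/6=0.96$. By Cauchy–Schwarz,
$$
0.96\le(\nu_1+\nu_2)\Big(\frac{\mathbb ED_1^2}{\nu_1}+\frac{\mathbb ED_2^2}{\nu_2}\Big).
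$$
Since $\nu_1+\nu_2\le0.9$, Eq. 16 gives $T\mathcal L_T^0\ge T\mathcal L_T^*+1$.

**Upper bound.** In Theorem 3, take $f(y)=-y/2$, clipped outside the range of the first three observations. As linear forms in $\boldsymbol x_0$, the observations $y_1,\dots,y_5$ have coefficients
$$
(1,1),\quad(1,2),\quad(\tfrac12,\tfrac52),\quad(-\tfrac12,2),\quad(-\tfrac74,\tfrac14).
$$
It follows that
$$
T\mathcal L_T^0\le\mathbb E\Big[\sum_{t=1}^4\|\boldsymbol x_t\|^2+s_{T-4}\,y_5^2\Big]\le\frac43\Big(\frac{201}8+\frac{13}8\cdot\frac{25}8\Big)<41 .
$$
Finally, $41<2.2\times18.9$, which completes the proof of Corollary 4. ∎
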